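\documentclass[aps,prl,reprint,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\EC}{E_{\mathrm C}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{Gaussian Optimality with Arbitrary Partners and Independent Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no partner system can make a finite-mode bosonic Gaussian state violate additivity of the entanglement of formation. Likewise, under a quadratic input-energy constraint, the Holevo information of a finite-mode Gaussian channel is additive with that of every other channel. The entanglement cost is therefore additive with every state of finite local entropies, and the classical capacity with every finite-dimensional channel. We further determine the sum capacity of every Gaussian multiple-access channel with quadratic energy constraints. It is given by a single-letter optimization over covariance matrices, and it is additive in the same sense. All these results follow from one sharp inequality for pure, generally non-Gaussian, states, which is obtained from a quantity that decreases on average under continuous heterodyne detection.
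\end{abstract}
\maketitle

\textit{Introduction.---}
The entanglement of formation $\EF(\rho)$ is the least average entanglement entropy of a pure-state ensemble realizing $\rho$, and its regularization $\EC$ is the entanglement cost \cite{BDSW,HHT,Yamasaki}. The Holevo information $\chi$ and the classical capacity $C$ of a channel are related in the same way. Neither $\EF$ nor $\chi$ is additive in general \cite{Shor04,Hastings}. An exact formula for one resource therefore leaves open what that resource is worth in combination with others \cite{WinterYang}. The answer is known when the resource is \emph{strongly} additive, that is, additive with every partner. This holds for entanglement-breaking, unital qubit and Hadamard channels \cite{Shor02,King,KMNR}, and was recently shown for all two-qubit states and qubit channels \cite{Dong,Qubit}.

For bosonic Gaussian systems, the capacity of phase-insensitive channels was found in Ref.~\cite{GHG}. Those channels factor into a pure-loss channel and a quantum-limited amplifier, so their strong additivity can be reduced to the Hadamard case. Adesso proved that Gaussian ensembles attain $\EF$ and $\EC$ for all two-mode Gaussian states \cite{Adesso}. The capacity of all single-mode Gaussian channels followed \cite{ALG}, and Gao and Adesso then treated any number of modes \cite{GaoAdesso} and R\'enyi entropies \cite{GaoAdessoRenyi}. The main additivity theorems of these works concern products of Gaussian factors. They also concern a single encoder, who may entangle all the input modes.

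In this Letter, we remove both restrictions. The first matters whenever an optical link operates alongside non-Gaussian hardware. The second matters in networks. If several independent senders feed a Gaussian device \cite{YenShapiro}, its best input is usually entangled across them. They cannot prepare that input, and the point-to-point theory does not say whether their best substitute is Gaussian. We show that it is, even when each sender also holds an arbitrary quantum system.

\textit{Main results.---}
We write $R$ for the vector of quadratures and normalize covariance matrices so that the vacuum has $V=I/2$. The number of modes is always finite. Logarithms are natural, and $g(y)=(y+1)\ln(y+1)-y\ln y$.

Consider $K$ independent sources. Source $k$ holds some bosonic modes and a \emph{side system} $S_k$ with a separable Hilbert space. Further ancillary modes, called source $0$, are in a fixed pure Gaussian state $\Psi_0$. A Gaussian unitary $U$ maps all the modes to two groups $A$ and $B$. An arbitrary isometry $W$ maps $S_1\cdots S_K$ to $A'B'$, with $\dim A'<\infty$.

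The sources prepare a pure state $\psi=\psi_1\otimes\cdots\otimes\psi_K$, where $\psi_k$ may entangle the modes of source $k$ with $S_k$. Let $E(\psi)$ be the entanglement entropy of $(U\otimes W)(\Psi_0\otimes\psi)$ across $AA'{:}BB'$, and let $V_\psi$ be the covariance matrix of the modes of sources $1,\dots,K$. A matrix is called \emph{block diagonal} if it does not couple different sources. Let $\cG$ be the set of pure block-diagonal covariance matrices. For $\gamma\in\cG$, let $\Psi_\gamma$ be the centered Gaussian vector and $s(\gamma)$ the entanglement of $U(\Psi_0\otimes\Psi_\gamma)$ across $A{:}B$.

In suitable local modes, this last state is a product of vacua and of two-mode squeezed vacua with parameters $q_j=e^{-w_j}\in(0,1)$ \cite{Botero}. The $j$th pair is annihilated by
\begin{equation}
 f_j=\frac{a_j-q_jb_j^\dagger}{\sqrt{1-q_j^2}},\qquad
 e_j=\frac{b_j-q_ja_j^\dagger}{\sqrt{1-q_j^2}} .
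 \label{eq:fe}
\end{equation}
We identify input and output operators through $U$. The gradient of $s$ at $\gamma$ is represented by
\begin{equation}
 \Pi_\gamma=\sum_j\kappa(w_j)\,(f_je_j+f_j^\dagger e_j^\dagger),
 \qquad \kappa(x)=\frac{x}{\sinh x}.
 \label{eq:Pi}
\end{equation}
Choose a complete set of canonical annihilators $O_i$ of $\Psi_0\otimes\Psi_\gamma$, each acting on a single source. For a real symmetric block-diagonal matrix $H$, we call $\gamma$ \emph{$H$-stationary} if $R^{\mathsf T}HR+\Pi_\gamma$, expanded in the $O_i$ and $O_i^\dagger$, has no term $O_iO_l$ with both factors from the same source $k\geq1$. Every minimizer of $s(\gamma)+\Tr H\gamma$ on $\cG$ is $H$-stationary, and minimizers exist when $H>0$.

Finally, let each source measure its modes in the coherent states $\lvert\alpha\rangle$ obtained by displacing $\Psi_\gamma$. This heterodyne measurement has outcome density $p(\alpha)$ and leaves the side systems in the normalized state $\phi_\alpha\propto\langle\alpha\vert\psi\rangle$. Put
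\begin{equation}
 E'_\gamma(\psi)=\int p(\alpha)\,E(W\phi_\alpha)\,d\alpha ,
 \label{eq:Eprime}
\end{equation}
where $E(W\phi_\alpha)$ is the entanglement across $A'{:}B'$. Our first result is a \emph{decoupling inequality}.

\textit{Theorem 1.---}
Let $H\geq0$ be block diagonal and let $\gamma\in\cG$ be $H$-stationary. Every normalized product vector $\psi$ whose modes have finite mean energy obeys
\begin{equation}
 E(\psi)+\Tr H(V_\psi-\gamma)\geq s(\gamma)+E'_\gamma(\psi).
 \label{eq:main}
\end{equation}

Equality holds when the modes are in the state $\Psi_\gamma$. So the sources lose nothing if they measure their modes, discard them, and send $\Psi_\gamma$ instead. This replacement needs no communication between sources, and it preserves the average state of each side system.

\textit{Proof strategy.---}
We carry out the replacement gradually. Damp the modes with jump operators $O_i$ and heterodyne the emitted field. The conditional state remains a pure product vector and tends to $\Psi_\gamma\otimes\phi_\alpha$, in analogy with stochastic localization in probability theory \cite{Eldan}. Only the generator $\cL$ of this process enters the proof, which has three steps.

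First, for any side systems,
\begin{equation}
 \cL E\leq-\langle\Pi_\gamma\rangle ,
 \label{eq:LE}
\end{equation}
with first moments subtracted on the right. Here we build on Ref.~\cite{Adesso}, which introduced second variations along $f_j\psi$ and $e_j\psi$ and their expansion over pairs of Schmidt coefficients. That expansion treats one pair of modes at a time, and thus points to the two-mode case of Theorem~2 below. The bound \eqref{eq:LE} involves no Hamiltonian, which lets it apply to every multimode $H$ and every division into sources. It reduces to the scalar inequality
\begin{equation}
 [\kappa(w)-\kappa(x)]\,[\cosh x-\cosh w]\geq0 .
 \label{eq:cheb}
\end{equation}

Second, $\cL E'_\gamma=0$, and $\Tr HV_\psi$ relaxes at least as fast as under unmonitored damping. Stationarity cancels the pair terms within a source, and independence makes those between sources vanish. What remains is minus the expectation of a positive operator.

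Third, damping never raises the number of excitations above $\Psi_\gamma$. We can therefore apply a maximum principle on a compact finite-dimensional set of states. The Supplemental Material (SM) gives the full argument, using a smoothed entropy so that all derivatives exist.

\textit{Strong additivity of entanglement.---}
For a block-diagonal covariance matrix $V$, define
\begin{equation}
 G(V)=\min\{s(\gamma):\gamma\in\cG,\ \gamma\leq V\}.
 \label{eq:G}
\end{equation}
With one source, no ancilla and $U=I$, this is the Gaussian entanglement of formation \cite{Wolf}. Averaging Eq.~\eqref{eq:main} over an ensemble and optimizing $H$ gives the following result.

\textit{Theorem 2.---}
Let $\omega$ be a state of $AA'{:}BB'$, where $AB$ is bosonic with finite mean energy and covariance matrix $V$, and $A'$, $B'$ have arbitrary separable Hilbert spaces. Then
\begin{equation}
 \EF(\omega)\geq G(V)+\EF(\omega_{A'B'}).
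 \label{eq:super}
\end{equation}
In particular, for every Gaussian state $\rho$ and every state $\sigma$,
\begin{equation}
 \EF(\rho\otimes\sigma)=\EF(\rho)+\EF(\sigma).
 \label{eq:add}
\end{equation}
Both statements hold for $\EC$ when the marginals on $A'$ and $B'$ have finite entropy.

Thus $\EF$ is strongly superadditive as soon as \emph{one} of the two marginals is Gaussian. With $A'B'$ trivial we recover $\EC=\EF=G$ for Gaussian states \cite{Adesso,GaoAdesso}.

Equation~\eqref{eq:super} also limits catalysis. Suppose that local operations and classical communication turn $\sigma\otimes\tau$ into a state $\omega$ with $\omega_{A'B'}=\tau$, where $\EF(\tau)<\infty$. Then $\EF(\sigma)+\EF(\tau)\geq\EF(\omega)\geq G(V)+\EF(\tau)$, so $\EF(\sigma)\geq G(V)$. The catalyst $\tau$ may be non-Gaussian and may remain correlated with the output.

\textit{Channels and independent senders.---}
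A Gaussian multiple-access channel $\Phi$ is a Gaussian channel whose input modes are divided among $K$ senders. The case $K=1$ is an ordinary Gaussian channel. Sender $k$ must keep the mean of $R_k^{\mathsf T}M_kR_k$ at most $E_k$ per use, on average over uses and signals. Here $M_k>0$, and $E_k$ exceeds the ground-state energy.

For any multiple-access channel, let $\chi$ be the supremum of the output Holevo information over \emph{independent} ensembles of the senders that obey the constraints. Let $C$ be the sum capacity: the largest total rate achievable with vanishing average error, without shared entanglement or feedback. We choose $U$ and $\Psi_0$ to dilate $\Phi$, with output $A$ \cite{Caruso}. Then $s(\gamma)$ is an output entropy, and we write $s(V)$ for the output entropy of any Gaussian input of covariance $V$. Define
\begin{equation}
 \chi_{\mathrm G}(\Phi)=\max_{\substack{V=\oplus_kV_k\\ \Tr M_kV_k\leq E_k}}
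 \bigl[s(V)-G(V)\bigr],
 \label{eq:chiG}
\end{equation}
where the $V_k$ range over covariance matrices.

\textit{Theorem 3.---}
Let $\Phi$ be as above. Let $\Lambda$ be any $K$-sender channel on separable Hilbert spaces, with any constraints on the average input state of each sender. For every $n\geq1$,
\begin{equation}
 \chi(\Phi^{\otimes n}\otimes\Lambda)=n\chi_{\mathrm G}(\Phi)+\chi(\Lambda).
 \label{eq:chiadd}
\end{equation}
Consequently $C(\Phi)=\chi_{\mathrm G}(\Phi)$ and, for every finite-dimensional unconstrained $\Lambda$,
\begin{equation}
 C(\Phi\otimes\Lambda)=C(\Phi)+C(\Lambda).
 \label{eq:Cadd}
\end{equation}

Each sender should therefore displace a fixed pure Gaussian state at random. Entangling different uses of $\Phi$, or entangling the inputs of $\Phi$ and $\Lambda$, does not raise the total rate. This holds even when the Holevo information of $\Lambda$ is itself nonadditive.

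As an example, let two senders feed the signal and idler ports of a parametric amplifier of gain $\Gamma>1$. The receiver obtains the mode $\sqrt\Gamma\,a_1+\sqrt{\Gamma-1}\,a_2^\dagger$. An entangled input can make this mode pure, so the point-to-point minimum output entropy is zero. For vacuum inputs, however, $f=a_1$ and $e=a_2$ belong to different sources. The vacuum is thus $0$-stationary, and Theorem~1 shows that product inputs to $n$ uses have output entropy at least $ng(\Gamma-1)$. This is the pure-input case of the photon-number inequality for amplifiers discussed in Ref.~\cite{DTG}. With mean photon numbers $N_1$ and $N_2$,
\begin{equation}
 C=g\bigl(\Gamma N_1+(\Gamma-1)(N_2+1)\bigr)-g(\Gamma-1),
\end{equation}
and coherent states attain it.

\textit{Conclusion and Outlook.---}
A Gaussian state contributes exactly $G(V)$ to the entanglement of formation of any product in which it appears. An energy-constrained Gaussian channel contributes exactly $\chi_{\mathrm G}$ to the Holevo information of any product, for any number of independent senders. One local measurement accounts for both facts.

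For multiple-access channels we have determined the total rate only. Individual rates involve differences of output entropies and can be superadditive \cite{Czekaj}, and we leave the full capacity region open. Our argument also does not cover classical feedback, or nonquadratic constraints on the bosonic input.

\onecolumngrid
\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{secnumdepth}{1}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material for\\[2pt]
``Gaussian Optimality with Arbitrary Partners and Independent Senders''}
\end{center}

\section{Preliminaries}

We suppress $U$ and $W$, include $\Psi_0$ in $\psi$, and write $\Psi=\Psi_0\otimes\Psi_\gamma$. Displacements do not affect entropies, so we take $\Psi_0$ centered and $U$ free of displacements. Let $\nu$ be the total number of modes and $N=\sum_{i=1}^\nu O_i^\dagger O_i$. Ensembles are probability measures on pure states.

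Normal ordering gives
\begin{equation}
 R^{\mathsf T}HR-\Tr H\gamma+\Pi_\gamma=H_0+Q+Q^\dagger,
 \qquad H_0=\sum_{i,l}h_{il}O_i^\dagger O_l ,
 \label{S:order}
\end{equation}
where $Q$ is a linear combination of the products $O_iO_l$. The operator $\Pi_\gamma$ contributes only to $Q+Q^\dagger$, because $f_j$ and $e_j$ are combinations of the $O_i$. The matrix $h$ is the average of the classical quadratic form $H$ over the rotations $O_i\mapsto e^{i\theta}O_i$. Hence $H\geq0$ implies $H_0\geq0$.

Replacing $H$ by $H+\delta\gamma^{-1}$ leaves $Q$ unchanged and adds $4\delta\sum_iO_i^\dagger O_i$ to $H_0$, where the sum is over sources $k\geq1$. In particular,
\begin{equation}
 \gamma\text{ is $H$-stationary}\quad\Longleftrightarrow\quad
 \gamma\text{ is $(H+\delta\gamma^{-1})$-stationary},\qquad\delta\in\mathbb R .
 \label{S:shift}
\end{equation}

\begin{lemma}\label{lem:stat}
Every minimizer of $s(\gamma)+\Tr H\gamma$ on $\cG$ is $H$-stationary. A minimizer exists if $H>0$.
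\end{lemma}

\begin{proof}
Existence holds because $\cG$ is closed and $s$ is continuous and nonnegative.

Let $T$ be a combination of products $O_iO_l$ from one source $k\geq1$. The states $\Psi_t=e^{t(T^\dagger-T)}\Psi$ are Gaussian, with covariances $\gamma_t\in\cG$. We use $S(\rho)\leq-\Tr\rho\ln\sigma$, where $\sigma$ is a product of thermal states of the normal modes of $A$. Its Boltzmann factors are $q_j^2$ on the paired modes and $t^2$ on the unpaired ones.

An unpaired mode has occupation $O(t^2)$ in $\Psi_t$ and contributes $O(t^2\ln|t|)$. On the paired modes, $-\ln\sigma=\sum_j2w_ja_j^\dagger a_j$ plus a constant. Since $a_j=(f_j+q_je_j^\dagger)/\sqrt{1-q_j^2}$ and $2q_j/(1-q_j^2)=1/\sinh w_j$, the part of this operator that changes $N$ is $\Pi_\gamma$. Therefore
\begin{equation}
 s(\gamma_t)+\Tr H\gamma_t\leq s(\gamma)+\Tr H\gamma
 +2t\Real\langle\Psi,QT^\dagger\Psi\rangle+o(t).
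\end{equation}
At a minimizer the linear term vanishes for every $T$, which is $H$-stationarity.
\end{proof}

\section{Proof of Theorem~1}

\subsection{Reduction to a compact set}

By Eq.~\eqref{S:shift}, it suffices to prove Eq.~\eqref{eq:main} for $H+\delta\gamma^{-1}$ and let $\delta\downarrow0$. Source $0$ carries no excitations, so we may assume that
\begin{equation}
 H_0\geq4\delta N,\qquad\delta>0,
 \label{S:gap}
\end{equation}
on all states under consideration.

In the Bargmann representation, $\psi=P(O^\dagger)\Psi$, where $P$ is an entire function with values in the side Hilbert space. Let $\eta(\phi)=\|\phi\|^2E(W\phi/\|\phi\|)$, with $\eta(0)=0$. This function is continuous, and $0\leq\eta(\phi)\leq\|\phi\|^2\ln\dim A'$. Equation~\eqref{eq:Eprime} reads
\begin{equation}
 \|\psi\|^2E'_\gamma(\psi)=\int_{\mathbb C^\nu}\eta(P(z))\,e^{-|z|^2}\frac{d^{2\nu}z}{\pi^\nu}.
 \label{S:Barg}
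\end{equation}
The map $\psi\mapsto P$ is an isometry into the corresponding $L^2$ space, so $E'_\gamma$ is norm continuous.

Project each $\psi_k$ onto at most $d$ excitations and onto the first $d$ basis vectors of $S_k$, and normalize. As $d\to\infty$, the vectors converge in the form norm of $N$. Hence $V_\psi$ and $E'_\gamma$ converge. So does $E$, by continuity of the entropy of $AA'$ at bounded energy \cite{Winter16}.

It thus suffices to work on the set $\mathcal M$ of nonzero product vectors with a fixed truncation $d$. All functionals are extended to unnormalized vectors by scale invariance. The unit vectors of $\mathcal M$ form a compact set. Moreover, $\mathcal M$ is invariant under $e^{\zeta O_i}$ for $\zeta\in\mathbb C$ and under $e^{tN}$ for $t\in\mathbb R$.

We need one uniform bound. Let $N_A$ and $N_B$ be the local photon numbers. For unit vectors in $\mathcal M$,
\begin{equation}
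 \Tr\sqrt{\rho_{AA'}}\,(1+N_A)+\Tr\sqrt{\rho_{BB'}}\,(1+N_B)\leq\text{const}.
 \label{S:sqrt}
\end{equation}
Indeed, $\rho_{AA'}\leq\bar\rho$, where $\bar\rho$ is the partial trace of the projector onto the finite-dimensional span of $\mathcal M$. All photon-number moments of $\bar\rho$ are finite. In a Fock basis, $\langle n|\sqrt{\rho_{AA'}}|n\rangle\leq\langle n|\bar\rho|n\rangle^{1/2}$, and the right-hand side decays faster than any power of $n$. The same argument applies to $BB'$, since only a finite-dimensional subspace of $B'$ is occupied.

We replace $E$ by
\begin{equation}
 E_\varepsilon=\Tr\varphi_\varepsilon(\rho_{AA'}),\qquad
 \varphi_\varepsilon(p)=\varepsilon\ln\varepsilon-(p+\varepsilon)\ln(p+\varepsilon).
\end{equation}
The function $\varphi_\varepsilon$ vanishes at $0$ and is analytic near $[0,1]$. By the holomorphic functional calculus, $E_\varepsilon$ is smooth on the whole unit sphere. From $\ln(1+y)\leq\sqrt y$ we get $0\leq-p\ln p-\varphi_\varepsilon(p)\leq2\sqrt{\varepsilon p}$. Hence $E_\varepsilon\to E$ uniformly on $\mathcal M$, by Eq.~\eqref{S:sqrt}.

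\subsection{The heterodyne generator}

For a functional $F$ invariant under complex rescaling of $\psi$, put $\widehat F(\psi)=\|\psi\|^2F(\psi)$. At a unit vector, define
\begin{equation}
 \cL F=\sum_i\partial_\zeta\partial_{\bar\zeta}\widehat F(e^{\zeta O_i}\psi)\Big|_{\zeta=0}
 -\frac12\,\partial_t\widehat F(e^{tN}\psi)\Big|_{t=0}.
 \label{S:L}
\end{equation}
This operator is linear and annihilates constants. It obeys a maximum principle:
\begin{equation}
 \psi\text{ minimizes $F$ on $\mathcal M$}\quad\Longrightarrow\quad\cL F(\psi)\geq0 ,
 \label{S:max}
\end{equation}
provided $F$ is smooth along the curves in Eq.~\eqref{S:L}. To see this, subtract the minimum value from $F$. Then $\widehat F$ is nonnegative on these curves and vanishes at $\psi$.

\begin{lemma}\label{lem:side}
$\cL E'_\gamma=0$ on $\mathcal M$.
\end{lemma}

\begin{proof}
The operator $e^{\zeta O_i}$ shifts $z_i$ by $\zeta$, and $e^{tN}$ replaces $P(z)$ by $P(e^tz)$. A change of variables in Eq.~\eqref{S:Barg} moves both parameters into the Gaussian weight, so the integral is smooth in them. Each of the two terms in Eq.~\eqref{S:L} then inserts the factor $|z|^2-\nu$, and they cancel.
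\end{proof}

Now let $F$ be smooth and invariant under displacements. Both $V_\psi$ and $E_\varepsilon$ have this property, the latter because every displacement is a product of unitaries on $A$ and $B$. With $\mu_i=\langle O_i\rangle$, the product rule gives
\begin{equation}
 \cL F=\sum_i\Bigl[\partial_\zeta\partial_{\bar\zeta}F(e^{\zeta O_i}\psi)\big|_{0}
 -\tfrac12\,dF\bigl((O_i^\dagger O_i-2\bar\mu_iO_i)\psi\bigr)\Bigr],
\end{equation}
where $dF$ is the real differential at $\psi$. The operator $O_i^\dagger O_i-2\bar\mu_iO_i$ differs from $(O_i-\mu_i)^\dagger(O_i-\mu_i)$ by a constant and by the displacement generator $\mu_iO_i^\dagger-\bar\mu_iO_i$. Neither contributes to $dF$. In the first term, scale invariance lets us replace $O_i$ by $O_i-\mu_i$, and the $\zeta^2$ term of the exponential does not contribute to the mixed derivative.

\emph{Until the end of Lemma~\ref{lem:key}, every linear operator is centered by subtracting its mean in $\psi$.} We write $\langle\cdot\rangle_{\rm c}$ for expectations of polynomials in centered operators. With this convention,
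\begin{equation}
 \cL F=\sum_i\Bigl[\partial_\zeta\partial_{\bar\zeta}F(\psi+\zeta O_i\psi)\big|_{0}
 -\tfrac12\,dF(O_i^\dagger O_i\psi)\Bigr].
 \label{S:Lc}
\end{equation}

\begin{lemma}\label{lem:cov}
For $H\geq0$, we have $\cL\Tr HV_\psi\leq-\Tr H(V_\psi-\gamma)$.
\end{lemma}

\begin{proof}
By diagonalizing $H$, it suffices to treat the variance of one Hermitian operator $r=\sum_i(u_iO_i+\bar u_iO_i^\dagger)$. In Eq.~\eqref{S:Lc}, the term $\langle r^2\rangle$ contributes
\begin{equation}
 \sum_i\Real\langle O_i^\dagger[r^2,O_i]\rangle_{\rm c}
 =-2\Real\sum_i\bar u_i\langle O_i^\dagger r\rangle_{\rm c}
 =-\langle r^2\rangle_{\rm c}+\sum_i|u_i|^2 .
\end{equation}
The last sum is the variance of $r$ in $\Psi$. The term $-\langle r\rangle^2$ has a maximum at $\psi$, so its contribution is nonpositive.
\end{proof}

\subsection{The entropy inequality}

Write $\psi=\sum_lc_l\lvert u_l\rangle\lvert v_l\rangle$ across $AA'{:}BB'$, with $p_l=c_l^2$. A linear operator splits as $O=X+Y$, with $X$ acting on $A$ and $Y$ on $B$. Put $X_{lr}=\langle u_l|X|u_r\rangle$ and $Y_{lr}=\langle v_l|Y|v_r\rangle$. For $\varepsilon\geq0$, define
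\begin{align}
 L^\varepsilon_{lr}&=\int_0^1\frac{d\theta}{\theta p_l+(1-\theta)p_r+\varepsilon},\nonumber\\
 \cD_\varepsilon(O)&=\sum_{l,r:\,c_l,c_r>0}L^\varepsilon_{lr}
 \Bigl[p_lp_r\bigl(|X_{lr}|^2+|Y_{rl}|^2\bigr)
 +c_lc_r(p_l+p_r)\Real\bigl(\overline{X_{lr}}\,Y_{rl}\bigr)\Bigr].
 \label{S:D}
\end{align}

\begin{lemma}\label{lem:var}
For $\varepsilon>0$, we have $\cL E_\varepsilon=-\sum_i\cD_\varepsilon(O_i)$. The series $\cD_0$ converges absolutely, and $\cD_\varepsilon(O_i)=\cD_0(O_i)+O(\sqrt\varepsilon)$ uniformly on $\mathcal M$.
\end{lemma}

\begin{proof}
Complete the Schmidt vectors to orthonormal bases, assigning $p=0$ to the added vectors. The coefficient matrix of $O\psi$ is $Z=Z^A+Z^B$, where $Z^A_{lr}=X_{lr}c_r$ and $Z^B_{lr}=c_lY_{rl}$. These entries are zero when $c_r=0$ and $c_l=0$, respectively.

Write $\varphi'_l=\varphi_\varepsilon'(p_l)$ and $\beta=\|Z\|_2^2\sum_lp_l\varphi_l'$. The divided difference of $\varphi'_\varepsilon$ is $-L^\varepsilon_{lr}$. The second-order expansion of a trace function therefore gives
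\begin{align}
 \partial_\zeta\partial_{\bar\zeta}E_\varepsilon(\psi+\zeta O\psi)\big|_0
 &=\sum_{l,r}(\varphi'_l-p_rL^\varepsilon_{lr})|Z_{lr}|^2-\beta,\nonumber\\
 \tfrac12\,dE_\varepsilon(O^\dagger O\psi)
 &=\Real\langle O\psi,O\varphi'_\varepsilon(\rho_{AA'})\psi\rangle-\beta
 =\Real\sum_{l,r}\overline{Z_{lr}}\,(\varphi_r'Z^A_{lr}+\varphi'_lZ^B_{lr})-\beta .
\end{align}
The terms $\beta$ come from normalization. All sums converge, since $\varphi'_\varepsilon$ and $L^\varepsilon$ are bounded. As $\varphi_l'-\varphi_r'=-(p_l-p_r)L^\varepsilon_{lr}$, the difference of the two lines is
\begin{equation}
 -\Real\sum_{l,r}L^\varepsilon_{lr}\,\overline{Z_{lr}}\,(p_lZ^A_{lr}+p_rZ^B_{lr}).
\end{equation}
Terms with $p_lp_r=0$ vanish, and the others add up to $-\cD_\varepsilon(O)$. Equation~\eqref{S:Lc} gives the first claim.

For $y=\theta p_l+(1-\theta)p_r\leq1$, we have $y^{-1}\leq y^{-3/2}$ and $0\leq y^{-1}-(y+\varepsilon)^{-1}\leq\frac12\sqrt\varepsilon\,y^{-3/2}$. Also
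\begin{equation}
 \int_0^1y^{-3/2}d\theta=\frac{2}{c_lc_r(c_l+c_r)} .
\end{equation}
The bracket in Eq.~\eqref{S:D} has modulus at most $\frac12c_lc_r(c_l+c_r)^2(|X_{lr}|^2+|Y_{rl}|^2)$. The remaining claims thus follow from
\begin{equation}
 \sum_{l,r}(c_l+c_r)\bigl(|X_{lr}|^2+|Y_{rl}|^2\bigr)
 \leq\Tr\sqrt{\rho_{AA'}}\,\{X,X^\dagger\}+\Tr\sqrt{\rho_{BB'}}\,\{Y,Y^\dagger\}.
\end{equation}
The right-hand side is uniformly bounded by Eq.~\eqref{S:sqrt}, because the subtracted means are bounded on $\mathcal M$.
\end{proof}

The next lemma is the precise form of Eq.~\eqref{eq:LE} of the Letter.

\begin{lemma}\label{lem:key}
$\sum_i\cD_0(O_i)\geq\langle\Pi_\gamma\rangle_{\rm c}$.
\end{lemma}

\begin{proof}
The function $\cD_0$ is a Hermitian quadratic form in $O$. Its sum is therefore the same for every complete set of canonical annihilators of $\Psi$. We use the $f_j$, the $e_j$ and the annihilators of the unpaired modes. An unpaired mode has $X=0$ or $Y=0$, so its contribution is nonnegative.

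Fix a pair and drop the index $j$. For $c_l,c_r>0$, put
\begin{equation}
 x=\ln(c_l/c_r),\qquad m=|a_{lr}|^2+|b_{lr}|^2,\qquad k=2\Real(a_{lr}b_{lr})\leq m .
\end{equation}
Then $c_lc_rL^0_{lr}=\kappa(x)$ and $p_l+p_r=2c_lc_r\cosh x$. Insert Eq.~\eqref{eq:fe} into Eq.~\eqref{S:D}, and use $1+q^2=2q\cosh w$ and $1-q^2=2q\sinh w$. This gives
\begin{equation}
 \cD_0(f)+\cD_0(e)=\frac1{\sinh w}\sum_{l,r}c_lc_r\,\kappa(x)\,[m\cosh w-k\cosh x].
 \label{S:Dfe}
\end{equation}
On the other hand,
\begin{equation}
 (1-q^2)(fe+f^\dagger e^\dagger)=(1+q^2)(ab+a^\dagger b^\dagger)-q\{a,a^\dagger\}-q\{b,b^\dagger\}.
\end{equation}
We have $\langle ab\rangle_{\rm c}=\sum c_lc_ra_{lr}b_{lr}$. Bessel's inequality gives $\langle\{a,a^\dagger\}\rangle_{\rm c}\geq\sum(p_l+p_r)|a_{lr}|^2$, and likewise for $b$. Hence
\begin{equation}
 \langle fe+f^\dagger e^\dagger\rangle_{\rm c}
 \leq\frac1{\sinh w}\sum_{l,r}c_lc_r\,[k\cosh w-m\cosh x].
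 \label{S:fe}
\end{equation}
Subtract $\kappa(w)$ times the right-hand side of Eq.~\eqref{S:fe} from that of Eq.~\eqref{S:Dfe}. The coefficient of $c_lc_r/\sinh w$ is
\begin{align}
 &m\,[\kappa(x)\cosh w+\kappa(w)\cosh x]-k\,[\kappa(x)\cosh x+\kappa(w)\cosh w]\nonumber\\
 &\qquad\geq m\,[\kappa(w)-\kappa(x)]\,[\cosh x-\cosh w]\geq0 .
\end{align}
The first step uses $k\leq m$. The second holds because $\kappa$ decreases and $\cosh$ increases with $|x|$. Summing over pairs proves the lemma.
\end{proof}

\subsection{Completion of the proof}

Let $F_\varepsilon=E_\varepsilon+\Tr H(V_\psi-\gamma)-E'_\gamma$, and let the unit vector $\psi_\varepsilon$ minimize it on $\mathcal M$. Equations~\eqref{S:max} and \eqref{S:order}, with Lemmas~\ref{lem:side}--\ref{lem:key}, give
\begin{equation}
 0\leq\cL F_\varepsilon(\psi_\varepsilon)\leq-\langle H_0+Q+Q^\dagger\rangle_{\rm c}+O(\sqrt\varepsilon).
\end{equation}
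By stationarity, each term $O_iO_l$ of $Q$ either contains an annihilator of $\Psi_0$ or joins two different sources. In the first case it annihilates $\psi_\varepsilon$. In the second, its centered expectation factorizes and vanishes. Thus $\langle Q\rangle_{\rm c}=0$, and Eq.~\eqref{S:gap} yields
\begin{equation}
 4\delta\sum_i\bigl\|(O_i-\langle O_i\rangle)\psi_\varepsilon\bigr\|^2\leq O(\sqrt\varepsilon).
\end{equation}

Let $\psi_*$ be a limit point as $\varepsilon\downarrow0$. By uniform convergence, it minimizes $F_0=E+\Tr H(V_\psi-\gamma)-E'_\gamma$ on $\mathcal M$. It is also an eigenvector of every $O_i$. These operators are nilpotent on the truncated space, so all the eigenvalues vanish and $\psi_*=\Psi\otimes\phi$ for some side state $\phi$.

For this vector, $E=s(\gamma)+E(W\phi)$, $V_\psi=\gamma$ and $E'_\gamma=E(W\phi)$. Hence $\min_{\mathcal M}F_0=s(\gamma)$, which proves Theorem~1.

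\section{Supporting hyperplanes}

For block-diagonal $H>0$, let $m(H)=\min_{\gamma\in\cG}[s(\gamma)+\Tr H\gamma]$. With a minimizer $\gamma$, Lemma~\ref{lem:stat} and Theorem~1 give
\begin{equation}
 E(\psi)\geq m(H)-\Tr HV_\psi+E'_\gamma(\psi).
\end{equation}
Now take $n$ copies of the bosonic modes, with source $k$ holding all copies of its own modes. The operator in Eq.~\eqref{S:order} is a sum over copies, so $\gamma^{\oplus n}$ is $H^{\oplus n}$-stationary. Theorem~1 therefore also gives
\begin{equation}
 E(\psi)\geq n\,m(H)-\Tr H^{\oplus n}V_\psi+E'_{\gamma^{\oplus n}}(\psi).
 \label{S:ncopy}
\end{equation}

\begin{lemma}\label{lem:dual}
For every block-diagonal covariance matrix $V$,
\begin{equation}
 G(V)=\sup_{H>0}\,[m(H)-\Tr HV],
 \label{S:dual}
\end{equation}
where $H$ ranges over block-diagonal matrices.
\end{lemma}

\begin{proof}
Call the supremum $G_*$. The bound $G_*\leq G(V)$ is immediate. Let $D$ be the size of $V$.

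We first show that the minimizer $\gamma=\gamma(H)$ is unique. For small $\lambda>0$ we have $H-\lambda\gamma^{-1}\geq0$, and $\gamma$ is stationary for this matrix by Eq.~\eqref{S:shift}. Theorem~1, applied to $\Psi_{\gamma'}$ without side systems, gives
\begin{equation}
 s(\gamma')+\Tr H\gamma'\geq m(H)+\lambda\,(\Tr\gamma^{-1}\gamma'-D).
\end{equation}
Since $\det\gamma'=\det\gamma$, the last term is positive unless $\gamma'=\gamma$, by the arithmetic--geometric mean inequality.

Minimizers remain bounded when $H$ varies in a compact set of positive definite matrices. By uniqueness and Danskin's theorem, $m$ is differentiable, with gradient $\gamma(H)$.

For $\delta>0$, consider $m(H)-\Tr H(V+\delta I)+\delta\ln\det H$. This function is at most $G(V)-\delta\Tr H+\delta\ln\det H$, so it attains its maximum at some $H>0$. At that point,
\begin{equation}
 \gamma(H)=V+\delta I-\delta H^{-1}\leq V+\delta I,\qquad
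 s(\gamma(H))=m(H)-\Tr H\gamma(H)\leq G_*+\delta D .
\end{equation}
As $\delta\downarrow0$, a limit point $\gamma\in\cG$ satisfies $\gamma\leq V$ and $s(\gamma)\leq G_*$. Hence $G(V)\leq G_*$.
\end{proof}

\section{Proof of Theorem~2}

Take one source, with side system $A'B'$ and with $U$ and $W$ equal to the identity. Suppose first that $\dim A'<\infty$, and consider any pure-state ensemble for $\omega^{\otimes n}$.

Almost every member has finite energy. The average of $V_\psi$ is at most $V^{\oplus n}$, by the law of total covariance. The states $\phi_\alpha$ of all the members together form an ensemble for $\omega_{A'B'}^{\otimes n}$. Averaging Eq.~\eqref{S:ncopy} and applying Lemma~\ref{lem:dual} gives
\begin{equation}
 \EF(\omega^{\otimes n})\geq nG(V)+\EF(\omega_{A'B'}^{\otimes n}).
 \label{S:EFn}
\end{equation}

For general $A'$, apply to each copy the local channel that projects onto the first $d$ basis vectors and outputs the first one upon failure. The entanglement of formation does not increase under local channels, and it is lower semicontinuous in trace norm \cite{Shirokov}. Letting $d\to\infty$ proves Eq.~\eqref{S:EFn} without restriction on $A'$. The case $n=1$ is Eq.~\eqref{eq:super}.

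A Gaussian state $\rho$ of covariance $V$ is a mixture of displacements of $\Psi_\gamma$ for every pure $\gamma\leq V$. So $\EF(\rho)\leq G(V)$, with equality by Eq.~\eqref{eq:super}. Together with subadditivity of $\EF$, this proves Eq.~\eqref{eq:add}.

For states with finite local entropies, $\EC$ is the regularization of $\EF$ \cite{HHT,Yamasaki}. Dividing Eq.~\eqref{S:EFn} by $n$ and letting $n\to\infty$ proves the statements on $\EC$.

\section{Proof of Theorem~3}

\emph{Lower bound on $\chi$.} Take an optimal $V$ in Eq.~\eqref{eq:chiG} and an optimal $\gamma=\oplus_k\gamma_k$ in Eq.~\eqref{eq:G}. In each use, sender $k$ displaces $\Psi_{\gamma_k}$ by a Gaussian random vector of covariance $V_k-\gamma_k$. These ensembles are independent, meet the constraints, and have Holevo information $s(V)-s(\gamma)$ per use. Their product with any admissible ensembles for $\Lambda$ gives the lower bound in Eq.~\eqref{eq:chiadd}.

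\emph{Upper bound on $\chi$.} Refining mixed signals into pure ones preserves independence and does not decrease the Holevo information. We may thus take independent pure-state ensembles.

Suppose first that $\Lambda$ has a finite-dimensional output $A'$, and let $W$ be its Stinespring isometry. The output entropy of a signal $\psi=\otimes_k\psi_k$ is then $E(\psi)$. Let $V^{(u)}$ be the covariance matrix of the average input to the $u$th use of $\Phi$. It is block diagonal by independence, and $V=\frac1n\sum_uV^{(u)}$ is feasible in Eq.~\eqref{eq:chiG}. Let $\sigma$ be the average input to $\Lambda$.

Entropy is subadditive and concave, and Gaussian states maximize it at fixed covariance. The entropy of the average output is therefore at most
\begin{equation}
 n\,s(V)+S(\Lambda(\sigma)).
\end{equation}
By Eq.~\eqref{S:ncopy} and the law of total covariance, the average output entropy is at least
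\begin{equation}
 n\,[m(H)-\Tr HV]+\mathbb E\,S(\Lambda(\phi_\alpha)).
\end{equation}
Here the expectation is over signals and heterodyne outcomes.

The heterodyne measurement is a product over senders. Hence the states $\phi_\alpha$ form \emph{independent} ensembles for the senders of $\Lambda$. Their average states are the original ones, so they are admissible, and
\begin{equation}
 S(\Lambda(\sigma))-\mathbb E\,S(\Lambda(\phi_\alpha))\leq\chi(\Lambda).
\end{equation}
The Holevo information is thus at most $n[s(V)-m(H)+\Tr HV]+\chi(\Lambda)$ for every block-diagonal $H>0$. By Lemma~\ref{lem:dual}, it is at most $n\chi_{\mathrm G}(\Phi)+\chi(\Lambda)$.

If the output of $\Lambda$ is infinite dimensional, follow it by the truncation channel of the previous section. This does not increase $\chi(\Lambda)$. The Holevo information of a fixed ensemble is an average of relative entropies, so it is lower semicontinuous as the truncation is removed. This proves Eq.~\eqref{eq:chiadd}.

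\emph{Capacities.} Uniform independent messages define independent ensembles. By Fano's inequality and the Holevo bound, the total rate is at most the regularization of $\chi$.

For achievability we use Winter's coding theorem \cite{WinterMAC}. For finite independent ensembles with labels $X_k$ and a finite-dimensional output $A$, it achieves all rate tuples with $\sum_{k\in J}R_k<I(X_J;A|X_{J^c})$ for every nonempty $J$. The supremum of the total rate in this region is $I(X_1\cdots X_K;A)$.

The passage to bosonic channels is standard \cite{YenShapiro}. One truncates the output and approximates the Gaussian modulations by finite ones that obey the energy constraints strictly. Lower semicontinuity shows that no rate is lost, and the law of large numbers enforces the constraints on random codebooks.

Applying this to blocks of channel uses, and taking $\Lambda^{\otimes n}$ as the partner in Eq.~\eqref{eq:chiadd}, we obtain
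\begin{equation}
 C(\Phi\otimes\Lambda)=\chi_{\mathrm G}(\Phi)+\lim_{n\to\infty}\frac1n\chi(\Lambda^{\otimes n})
 =\chi_{\mathrm G}(\Phi)+C(\Lambda).
\end{equation}
A trivial $\Lambda$ gives $C(\Phi)=\chi_{\mathrm G}(\Phi)$, and Eq.~\eqref{eq:Cadd} follows. This completes the proof of Theorem~3.

\end{document}
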